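# Tamper-Proof Bayesian Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian tester must decide whether an expert knows the distribution of an infinite sequence of finite-valued outcomes. An uninformed expert has an accomplice who sees the outcomes in advance and can falsify a vanishing fraction of them. For every prior, a modified likelihood test withstands this tampering and almost surely passes an informed expert unless the tester learns the true probabilities on average. A tester with stationary beliefs can verify two kinds of knowledge: that the ergodic component lies in a given null set, and how to improve on that component's forecasts on average. I show that nothing more can be verified, under any prior with a given stationary mean, if and only if almost every ergodic component is Bernoulli in Ornstein's sense, up to a finite period. If entries can also be deleted and inserted, the dividing line is the loosely Bernoulli property.

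## 1 Introduction

The data used to evaluate a forecaster are often supplied by someone who wants her to succeed. A fund assembles the history on which its model is backtested, and a laboratory reports the measurements that confirm its theory. Wholesale fabrication may be impossible while an occasional false entry goes unnoticed. What kinds of expertise can still be verified?

Stewart (2011) studies the case of accurate records. His likelihood test almost surely fails an uninformed expert. It almost surely passes an informed one whenever the squared differences between her forecasts and the tester's have an infinite sum. The test can therefore recognize an expert even when her advantage disappears in the limit.

Arbitrarily sparse tampering defeats this test under every prior. Let a false expert copy the tester except on a sparse infinite set of dates. On those dates she predicts with certainty an outcome to which the tester gives probability at most $1/2$, and an accomplice writes that outcome into the record. Each such date at least doubles the likelihood ratio and adds at least $1/4$ to the sum of squares.

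Yet a disappearing advantage need not be easy to forge. Suppose, as in Stewart's example, that the expert knows the bias of a coin and the tester's prior on the bias is uniform. The tester can compare the first forecast with the limiting frequency, which no vanishing fraction of false entries can change.

This paper identifies when that is essentially the only exception. Call a test *tamper-proof* if a false expert almost surely fails it even when any set of entries of density zero may be altered. Proposition 1 gives, for every prior, a tamper-proof test that recognizes an advantage that persists on average. Proposition 2, the main result, concerns stationary beliefs. These have a natural parameter, the ergodic component, which lists the long-run frequencies of all finite patterns. A tamper-proof test can recognize an expert who confines the parameter to a set of prior probability zero, or who would retain a persistent advantage if the parameter were made public.

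Whether a third kind of knowledge can be verified depends exactly on the Bernoulli property of ergodic theory. If almost every component is Bernoulli up to a finite period, there is no third kind, and I obtain an optimal tamper-proof test for every prior. This case includes exchangeable beliefs and mixtures of stationary finite-state Markov and hidden Markov models. The possible true distributions are unrestricted; only their mean must be stationary. If instead the other components have probability $b>0$, then under some prior with the same mean an expert with neither kind of knowledge can be recognized with probability $b$, using only her first forecast and the record.

## 2 Related literature

Tests that use only the forecasts along the realized path and pass all true experts are manipulable in great generality (Foster and Vohra (1998), Olszewski and Sandroni (2008), Shmaya (2008)). Dekel and Feinberg (2006) obtain a positive result by having the expert announce a whole distribution. Al-Najjar et al. (2010), Stewart (2011), Feinberg and Lambert (2015), and Pomatto (2021) instead allow some true experts to fail. Pomatto characterizes the testable classes of distributions and establishes the optimality of likelihood ratio tests. All of these papers take the record to be accurate. For i.i.d. sources, Huber (1965) studies contaminated data, and Barni and Tondi (2016) connect adversarial distortion with optimal transport.

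The closest mathematical work is in ergodic theory. Thouvenot's *extremality* characterizes Bernoulli processes by the property that, when the law of a long block is split into subexponentially many pieces, most pieces are close to the whole in Ornstein's $\bar d$ distance (see Austin (2018)). Marton and Shields (1994) give a related characterization by concentration of measure. These are finite-block antecedents of the ergodic case of Proposition 2, and the block coupling in Lemma 1 adapts a classical construction of Ornstein's (see Shields (1996, Chapter IV)).

The testing problem requires more than those statements provide. To defeat an arbitrary Borel test, one needs an infinite forgery with errors of density exactly zero. For the converse, a positive average distance must be turned into separation with probability one. Nonergodic beliefs also create verifiable knowledge that has no counterpart in the ergodic case.

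## 3 The tests

Outcomes lie in a finite set $A$ with $|A|\ge2$. Let $\Omega=A^{\mathbb N}$, and write $\omega^n$ for the first $n$ entries of $\omega$. The tester has a prior $\mu$ on $\Delta(\Omega)$, which carries the weak* topology. Her *belief* is the mean $\bar P=\int P\,d\mu(P)$. I write $\Pr$ for the joint law of $P\sim\mu$ and $\omega\sim P$.

The period-$t$ forecast of a distribution $Q$ is $q_t=Q(\cdot\mid\omega^{t-1})\in\Delta(A)$, taken to be uniform after null histories. Define $p_t,\bar p_t,r_t$ from $P,\bar P,R$ in the same way. With $\|\cdot\|$ denoting total variation distance, say that $R$ *tracks* $Q$ at $\omega$ if
$$\frac1n\sum_{t\le n}\|q_t-r_t\|\to0 .$$
This is the pointwise form of almost weak merging (Lehrer and Smorodinsky (1996)).

The expert chooses a distribution $Q$, or equivalently a forecasting rule, which is applied to the record. A true expert chooses $P$, and her record is accurate. A false expert chooses $Q$ independently of $(P,\omega)$. A *test* is a Borel set $T\subset\Delta(\Omega)\times\Omega$, whose section $T_Q$ consists of the records on which $Q$ passes. The test is *prequential* if it depends on $Q$ only through the forecasts along the record.

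Let $\rho_n(x,y)$ be the fraction of places at which $x,y\in A^n$ differ. Write $\omega\approx\omega'$ if $\rho_n(\omega^n,\omega'^n)\to0$. The false expert's accomplice sees $Q$ and all of $\omega$, and may supply any record $\omega'\approx\omega$. For $F\subset\Omega$, let
$$[F]=\{\omega:\omega\approx\omega'\text{ for some }\omega'\in F\}.$$
A test is **tamper-proof** if $\bar P([T_Q])=0$ for every $Q$. The set $\{(Q,\omega):\omega\in[T_Q]\}$ is analytic, hence universally measurable, so Fubini's theorem extends this guarantee to random choices of $Q$.

The following properties of $\rho_n$ will be used repeatedly.

- **(M1)** It is a metric bounded by 1, and $(m+n)\rho_{m+n}(xy,x'y')\le m\rho_m(x,x')+n\rho_n(y,y')$.
- **(M2)** Each closed ball $B_\delta(x)\subset A^n$ has at most $e^{nc(\delta)}$ elements, where $c(\delta)\to0$ as $\delta\to0$.
- **(M3)** Equivalent sequences have the same limiting frequencies of finite words, whenever either has them.

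For distributions $Q$ and $R$, define
$$W(Q,R)=\big\{\omega:\text{for some }\delta>0,\ Q(\omega^n)>e^{\delta n}R(B_\delta(\omega^n))\text{ for infinitely many }n\big\}.$$
The *neighborhood test* passes $Q$ on $W(Q,\bar P)$. It compares the expert's likelihood of the record with the tester's probability of all nearby records. It is prequential, since $Q(\omega^n)=\prod_{t\le n}q_t(\omega_t)$.

### 3.1 Stationary beliefs

Suppose that $\bar P$ is invariant under the shift $S$. Let $\Theta(\omega)$ be the stationary ergodic distribution whose word probabilities are the limiting frequencies in $\omega$. If there is none, put $\Theta(\omega)=*$. I call $\Theta$ the *parameter* and write $\lambda$ for its law under $\bar P$. By the ergodic decomposition, $\bar P=\int\theta\,d\lambda(\theta)$ and $\theta(\Theta=\theta)=1$.

For any $Q$, let $\lambda_Q$ be the law of $\Theta$ under $Q$, and let $Q^\theta=Q(\cdot\mid\Theta=\theta)$. Let $N_Q$ be a $\lambda$-null set outside which $\lambda_Q$ is absolutely continuous with respect to $\lambda$. I use the jointly Borel versions obtained as limits of ratios along refining finite partitions of the parameter space.

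The *parametric test* passes $Q$ on $\omega$ if $\theta=\Theta(\omega)\ne*$ and either

1. $\theta\in N_Q$, or
2. $\omega\in W(Q^\theta,\theta)$.

Define
$$E=\{\Theta\notin N_P\text{ and }\Theta\text{ tracks }P^\Theta\text{ at }\omega\},\qquad \varepsilon^*(\mu)=\Pr(E).$$
Thus $E$ is the event that the true expert has neither of the two kinds of knowledge described in the introduction.

To state the Bernoulli property, let $\bar\rho_n(Q,R)$ be the least expected value of $\rho_n$ over couplings of the first $n$ outcomes under $Q$ and $R$. This distance satisfies the triangle inequality, is convex, and is bounded by total variation distance. An $S^\ell$-invariant distribution $\nu$ extends to a two-sided process $X$, with past $X^-=(X_t)_{t\le0}$ and future $X^+=(X_t)_{t\ge1}$. Put
$$v_n(\nu)=\mathbb E\,\bar\rho_n\big(\nu(X^+\in\cdot\mid X^-),\,\nu\big).$$
A stationary $\nu$ is *Bernoulli* if $v_n(\nu)\to0$. This is Ornstein's very weak Bernoulli condition, which holds exactly for stationary codings of i.i.d. processes (see Shields (1996)).

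For ergodic $\theta$, let $\mathcal T=\bigcap_m\sigma(X_t:t\le-m)$. Up to null sets, $\mathcal T$ equals the future tail $\bigcap_m\sigma(X_t:t\ge m)$ (Rokhlin and Sinai (1961)). The shift acts ergodically on $\mathcal T$. Hence $\mathcal T$ is either nonatomic or consists of $\ell$ equally likely atoms, which the shift permutes cyclically. In the latter case, call the conditional distributions $\nu_1,\dots,\nu_\ell$ on these atoms the *phases* of $\theta$.

Say that $\theta$ is **Bernoulli up to phase** if it has finitely many phases and $v_n(\nu_i)\to0$ for each of them. Bernoulli processes are the case of one phase. Stationary irreducible finite Markov chains, and functions of such chains, are Bernoulli up to phase.

## 4 Properties of the tests

The first result does not require stationarity.

**Proposition 1.** *For all $Q$ and $R$, we have $R([W(Q,R)])=0$. For every prior:*

*(i) the neighborhood test is tamper-proof;*

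*(ii) it passes the true expert almost surely on the event that $\bar P$ does not track $P$;*

*(iii) the distributions $P$ that fail it with positive $P$-probability form a category I set.*

*Proof.* By (M2), $\sum_{x\in A^n}Q(B_\gamma(x))\le e^{nc(\gamma)}$. The words $x$ with $Q(B_\gamma(x))>e^{n(c(\gamma)+\gamma)}R(x)$ therefore have total $R$-probability at most $e^{-\gamma n}$. By the Borel–Cantelli lemma, for $R$-almost every $\omega$ and every rational $\gamma>0$,
$$Q(B_\gamma(\omega^n))\le e^{n(c(\gamma)+\gamma)}R(\omega^n)\quad\text{for all large }n.\tag{1}$$

Suppose that $\omega\approx\omega'$, and that $\omega'\in W(Q,R)$ with constant $\delta$. Choose a rational $\gamma>0$ with $c(\gamma)+\gamma<\delta$. For infinitely many $n$,
$$Q(B_\gamma(\omega^n))\ge Q(\omega'^n)>e^{\delta n}R(B_\delta(\omega'^n))\ge e^{\delta n}R(\omega^n),$$
so (1) fails at $\omega$. This proves the first assertion and (i).

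Part (ii) uses the square-root martingale argument of Stewart (2011). Since
$$\sum_a\sqrt{p(a)r(a)}\le\sqrt{1-\|p-r\|^2}\le e^{-\|p-r\|^2/2},$$
the process
$$\sqrt{\bar P(\omega^n)/P(\omega^n)}\;\exp\Big(\tfrac12\sum_{t\le n}\|p_t-\bar p_t\|^2\Big)$$
is a nonnegative $P$-supermartingale, and so is almost surely bounded. Where tracking fails, there is consequently almost surely some $\kappa>0$ with $P(\omega^n)\ge e^{\kappa n}\bar P(\omega^n)>0$ infinitely often. Apply (1) with $Q=R=\bar P$ and $c(\gamma)+2\gamma<\kappa$. The expert then passes with $\delta=\gamma$.

For (iii), fix $\delta>0$ with $c(\delta)+2\delta<\log|A|$. Let $O_k$ be the set of $P$ such that, for some $n\ge k$,
$$P\{\omega:P(\omega^n)>e^{\delta n}\bar P(B_\delta(\omega^n))\}>1-1/k .$$
Each $O_k$ is open, and every $P\in\bigcap_kO_k$ passes almost surely. To prove density, fix $P$ and $j$. For each $n>j$, averaging over $y\in A^{n-j}$ gives a word $y$ with
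$$\sum_{x\in A^j}\bar P(B_\delta(xy))\le|A|^je^{-2\delta n}.$$
For large $n$, a distribution that follows $P$ for $j$ periods and then produces $y$ belongs to $O_k$. ∎

**Proposition 2.** *Suppose that $\bar P$ is stationary. Let $b$ be the $\lambda$-probability that the parameter is not Bernoulli up to phase.*

*(i) The parametric test is tamper-proof and passes the true expert with probability at least $1-\varepsilon^*(\mu)$.*

*(ii) Every tamper-proof test passes the true expert with probability at most $1-\varepsilon^*(\mu)+b$.*

*(iii) There is a prior $\mu'$ with mean $\bar P$ under which $\varepsilon^*(\mu')=1$ and $\bar P$ almost surely tracks $P$, but some prequential tamper-proof test passes the true expert with probability $b$.*

*In particular, $1-\varepsilon^*$ is the highest attainable passing probability for every prior with mean $\bar P$ if and only if $b=0$.*

The proof rests on two lemmas. The first constructs a forgery, and the second finds knowledge that cannot be forged. I use the strong law for bounded martingale differences and Maker's (1940) theorem. The latter states that if $S$ preserves a probability measure and uniformly bounded functions $g_j$ converge almost surely to $g$, then $J^{-1}\sum_{j<J}g_j\circ S^j$ converges almost surely to the same limit as $J^{-1}\sum_{j<J}g\circ S^j$.

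**Lemma 1.** *Let $\nu$ be $S^\ell$-invariant, with $v_n(\nu)\to0$. There is a Borel set $\Omega_\nu$ with $\nu(\Omega_\nu)=1$ and the following property. For every distribution $P$, one can couple $\omega\sim\nu$ and $\omega'\sim P$ so that $\omega\approx\omega'$ almost surely on the event that $\omega'\in\Omega_\nu$ and $\nu$ tracks $P$ at $\omega'$.*

*Proof.* Let $m$ be a multiple of $\ell$. For a history $h$, let $\nu(\cdot\mid h)$ denote the law of the continuation generated by $\nu$'s forecasts, and put $D_m(h)=\bar\rho_m(\nu(\cdot\mid h),\nu)$. Martingale convergence and Maker's theorem for $S^m$ show that
$$V_m(\omega)=\lim_J\frac1J\sum_{j<J}D_m(\omega^{jm})$$
exists $\nu$-almost surely and has mean $v_m(\nu)$.

Choose multiples $m_1,m_2,\dots$ of $\ell$, each dividing the next, with $\sum_kv_{m_k}(\nu)<\infty$. Let $\Omega_\nu$ be the set on which all the $V_{m_k}$ exist and tend to zero. It has $\nu$-probability one.

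Fix $P$, and let $F$ be the set of points of $\Omega_\nu$ at which $\nu$ tracks $P$. Let $C_m(h)$ be the total variation distance between the laws of the next $m$ outcomes under $P(\cdot\mid h)$ and $\nu(\cdot\mid h)$. Write $r_t$ for $\nu$'s forecasts. Coupling one outcome at a time gives
$$C_m(\omega'^s)\le\mathbb E_P\Big[\sum_{t=s+1}^{s+m}\|p_t-r_t\|\ \Big|\ \omega'^s\Big].$$
By the martingale strong law, $J^{-1}\sum_{j<J}C_m(\omega'^{jm})\to0$ for $P$-almost every $\omega'\in F$.

Egorov's theorem now gives multiples $N_k$ of $m_k$, with $N_k\ge m_k^2$ and $N_k\ge kN_{k-1}$, such that for all $J\ge N_k/m_k$,
$$\frac1J\sum_{j<J}D_{m_k}(\omega^{jm_k})\le V_{m_k}(\omega)+\frac1k,$$
$$\frac1J\sum_{j<J}(C_{m_k}+D_{m_k})(\omega'^{jm_k})\le V_{m_k}(\omega')+\frac1k .$$
The first family of inequalities holds outside a set of $\nu$-probability at most $2^{-k}$. The second holds on $F$ outside a set of $P$-probability at most $2^{-k}$.

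Draw the first $N_1$ entries of $\omega$ and $\omega'$ independently. Divide the periods in $(N_k,N_{k+1}]$ into blocks of length $m_k$. On a block of length $m$ following period $s$, use a $\rho_m$-optimal coupling of $\nu(\cdot\mid\omega^s)$ and $P(\cdot\mid\omega'^s)$. The resulting marginals are $\nu$ and $P$.

Define the cost of the block to be $m$ times the realized distance. By the triangle inequality, its conditional expectation is at most
$$m\big(D_m(\omega^s)+D_m(\omega'^s)+C_m(\omega'^s)\big).$$
On $\{\omega'\in F\}$, put $\eta_k=V_{m_k}(\omega)+V_{m_k}(\omega')+2/k$, so that $\eta_k\to0$ almost surely. By the Borel–Cantelli lemma, both families of inequalities hold there for all large $k$. The conditional expected costs up to a block endpoint $n\in(N_k,N_{k+1}]$ then sum to at most
$$N_{k-1}+\eta_{k-1}N_k+\eta_kn=o(n).$$

The realized costs differ from their conditional expectations by martingale differences bounded by the block lengths. A block of length $m$ ending at $n$ has $m\le\sqrt n$. The sum of $(m/n)^2$ over all blocks is therefore at most $\sum_tt^{-3/2}<\infty$. By martingale convergence and Kronecker's lemma, these differences also sum to $o(n)$. An unfinished block contributes at most $\sqrt n$, so (M1) gives $\omega\approx\omega'$. ∎

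**Lemma 2.** *The ergodic distributions that are Bernoulli up to phase form a Borel set. For all other ergodic $\theta$ and all pasts $z$, there are sets $G_{\theta,z}\subset\Omega$, jointly Borel in $(\theta,z,\omega)$, such that*

*(a) $[G_{\theta,z}]=G_{\theta,z}$ and $\theta(G_{\theta,z})=0$ for every $z$;*

*(b) $X^+\in G_{\theta,X^-}$ almost surely under $\theta$.*

*Proof.* Fix an ergodic $\theta$. Let $P_z$ be the law of $X^+$ given $X^-=z$. Let $R_z$ be its law given $\mathcal T$, regarded as a function of the past $z$.

*Step 1: checking knowledge of the tail.* For a word $w$, let $I_t^w(\omega)$ indicate that $w$ occurs starting in period $t+1$. Put $y_t^w(z)=\int I_t^w\,dR_z$, and define
$$L_z=\Big\{\omega:\ \frac1n\sum_{t<n}y_t^w(z)\big(I_t^w(\omega)-y_t^w(z)\big)\to0\text{ for every }w\Big\}.$$
Changing a density-zero set of entries changes a density-zero set of summands, so $[L_z]=L_z$.

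Fix $w$, and write $I_t=I_t^w(X^+)$ and $Y_t=y_t^w(X^-)=\mathbb E[I_t\mid\mathcal T]$. The sequence $(Y_t)$ is stationary and ergodic. For any $\mathcal T$-measurable $c_t\in[0,1]$,
$$\frac1n\sum_{t<n}c_t(I_t-Y_t)\to0\quad\text{almost surely.}\tag{2}$$
To see this, let $Y_{t,m}=\mathbb E[I_t\mid X_s,\ s\le t-m]$. Along each residue class modulo $m+|w|$, the terms $c_t(I_t-Y_{t,m})$ are bounded martingale differences. The averages of $|Y_{t,m}-Y_t|$ converge to $\mathbb E|Y_{0,m}-Y_0|$, which tends to zero as $m\to\infty$ by reverse martingale convergence. This proves (2). Taking $c_t=Y_t$ shows that $X^+\in L_{X^-}$ almost surely.

Let $\tilde X$ be an independent copy of $X$. Condition on $X$ and apply (2) to $\tilde X$, with the constants $c_t=Y_t$. On $\{\tilde X^+\in L_{X^-}\}$, the averages of $Y_t(\tilde Y_t-Y_t)$ then tend to zero. The averages of $Y_t^2$ and $\tilde Y_t^2$ have the same limit, so those of $(\tilde Y_t-Y_t)^2$ tend to zero as well. A nonnegative stationary sequence vanishes almost surely on the event that its averages tend to zero. Since this applies to every $w$,
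$$R_{\tilde X^-}=R_{X^-}\quad\text{almost surely on }\{\tilde X^+\in L_{X^-}\}.\tag{3}$$

Every event in $\mathcal T$ is almost surely an event about $X^+$, so $R_{X^-}$ generates $\mathcal T$ up to null sets. Thus the equality in (3) has probability zero exactly when $\mathcal T$ is nonatomic. In that case put $K_z=L_z$, and note that $\theta(K_z)=0$ for almost every $z$.

*Step 2: finitely many phases.* Suppose that $\theta$ has phases $\nu_1,\dots,\nu_\ell$. Then
$$u_n=\mathbb E\,\bar\rho_n(P_{X^-},R_{X^-})=\frac1\ell\sum_iv_n(\nu_i).$$
If $\theta$ is not Bernoulli up to phase, then $\eta=\frac12\limsup_nu_n$ is positive.

For a word $x$ with $\nu_i(x)>0$, let $\nu_i^x$ be the law of the whole sequence under $\nu_i$, given that it begins with $x$. The future tail of $\nu_i$ is trivial. Hence the laws of $(\omega_t)_{t>j}$ under $\nu_i^x$ and $\nu_i$ approach each other in total variation as $j\to\infty$. It follows that
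$$\bar\rho_n(\nu_i^x,\nu_i)\to0.\tag{4}$$
Put $n_0=0$. Let $n_k$ be the least $n>n_{k-1}$ for which $u_n\ge\eta$ and the distances in (4) are at most $1/k$ for all $i$ and all such $x\in A^{n_{k-1}}$.

By Kantorovich duality, there is a function $f_{k,z}$ on $A^{n_k}$ that is 1-Lipschitz for $\rho_{n_k}$ and satisfies
$$\int f_{k,z}\,dR_z=0,\qquad\int f_{k,z}\,dP_z=\bar\rho_{n_k}(P_z,R_z).$$
Choose the lexicographically first one. It is bounded by 1 in absolute value. Define
$$H_z=\Big\{\omega:\limsup_J\frac1J\sum_{k\le J}f_{k,z}(\omega^{n_k})>0\Big\}.$$
The Lipschitz property gives $[H_z]=H_z$.

Each $f_{k,X^-}(X_1,\dots,X_{n_k})$ has mean at least $\eta$. By the reverse Fatou lemma, $X^+\in H_{X^-}$ with positive probability. On the other hand, for almost every $z$, the distribution $R_z$ is a phase. Under it, the conditional mean of $f_{k,z}$ given $\omega^{n_{k-1}}$ is at most $1/k$ in absolute value. The martingale strong law gives $R_z(H_z)=0$.

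Put $K_z=L_z\cap H_z$. By (3), an independent realization can lie in $L_z$ only if its phase is $R_z$, apart from a null event. Hence $\theta(K_z)=0$ for almost every $z$.

*Step 3: from positive probability to probability one.* In either case, replace $K_z$ by the empty set whenever $\theta(K_z)>0$. The event $\{X^+\in K_{X^-}\}$ still has positive probability. Define
$$G_{\theta,z}=\bigcup_{j\ge0}\big\{\omega:(z_{-j+1},\dots,z_0,\omega_1,\omega_2,\dots)\in K_{(\dots,z_{-j-1},z_{-j})}\big\}.$$
By ergodicity, some backward shift of $X$ almost surely lies in that event, which proves (b). Each set in the union is closed under $\approx$. Its preimage under $S^j$ is $K_{(\dots,z_{-j})}$, because the latter set is insensitive to the first $j$ entries. By stationarity it is $\theta$-null, which proves (a).

Finally, $P_z$ and $R_z$ are iterated limits of elementary conditional probabilities, so they have versions that are Borel in $(\theta,z)$. The distribution $\theta$ is Bernoulli up to phase exactly when the equality in (3) has positive probability and $u_n\to0$. These are Borel conditions. The rest of the construction uses countably many integrals, limits, least integers, and lexicographic solutions of finite linear programs, and is therefore jointly Borel. ∎

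*Proof of Proposition 2.* For $\lambda$-almost every $\theta$, conditioning on $\Theta=\theta$ leaves a testing problem in which the true distribution is $P^\theta$ and its mean is $\theta$.

(i) If $\theta\notin N_Q$, then by (M3) a realization with parameter $\theta$ can be altered to pass only if it lies in $[W(Q^\theta,\theta)]$. This set is $\theta$-null by Proposition 1. Since $\lambda(N_Q)=0$, the test is tamper-proof. Proposition 1(ii), applied conditionally on $\Theta$, shows that the true expert passes almost surely outside $E$.

(ii) Let $\theta$ be Bernoulli up to phase, and put
$$\Omega_\theta^*=\bigcup_i\{\omega\in\Omega_{\nu_i}:\theta\text{ tracks }\nu_i\text{ at }\omega\}.$$
Since $\nu_i\ll\theta$, their forecasts converge to each other $\nu_i$-almost surely (Blackwell and Dubins (1962)). Thus $\theta(\Omega^*_\theta)=1$. For every Borel set $F$ and every distribution $Q$,
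$$\theta([F])=0\quad\Longrightarrow\quad Q\big(F\cap\Omega_\theta^*\cap\{\theta\text{ tracks }Q\}\big)=0.\tag{5}$$
Indeed, if the last probability were positive, some $\nu_i$ would track $Q$ on a subset of $F\cap\Omega_{\nu_i}$ of positive $Q$-probability. Lemma 1 would give $\nu_i([F])>0$, and hence $\theta([F])>0$.

Now let $T$ be tamper-proof. For each $Q$, we have $\theta([T_Q])=0$ for $\lambda$-almost every $\theta$, and hence for $\lambda_Q$-almost every $\theta\notin N_Q$. The set of pairs $(Q,\theta)$ for which the section $[T_Q]$ of an analytic set has positive $\theta$-measure is itself analytic (Kechris (1995, Theorem 29.26)). We may therefore integrate to conclude that $\Theta([T_P])=0$ almost surely on $E$.

Condition on $\Theta=\theta$ and apply (5) with $F=T_P$ and $Q=P^\theta$. It follows that the true expert almost surely fails when $E$ occurs and $\Theta$ is Bernoulli up to phase. This gives the stated bound.

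(iii) If $b=0$, take the point mass at $\bar P$ and the test that always rejects. Suppose that $b>0$. Then $\bar P$ is not concentrated on a constant sequence, so the support $A_0$ of $\bar p_1$ has at least two elements.

Let $\Theta\sim\lambda$, and let $U$ be independent and uniform on $[0,1]$. Choose a Borel map $\zeta$ such that $\zeta(\theta,U)$ has the law of the past under $\theta$. Put $Z=\zeta(\Theta,U)$, and draw $\omega$ from the law of the future under $\Theta$ given the past $Z$. Then $\omega\sim\bar P$ and $\Theta(\omega)=\Theta$ almost surely. Knowing $U$ reveals nothing about the parameter, but it reveals the past once the parameter is known.

The next construction lets the first forecast carry this knowledge. Fix a nonzero vector $e$ with $\bar p_1\pm e\in\Delta(A_0)$, and a Borel injection $\phi:[0,1]^{A_0}\to(0,1)$. For each $a\in A_0$, independently draw $U_a$ from the law of $U$ given $\omega_1=a$. Using an independent fair sign, put
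$$\xi=\bar p_1\pm\phi\big((U_a)_a\big)e .$$
Draw $\omega_1$ from $\xi$, set $U=U_{\omega_1}$, and draw the remaining variables from their original law given $(U,\omega_1)$. Since $\mathbb E[\xi\mid(U_a)_a]=\bar p_1$, the joint law of $(\Theta,U,Z,\omega)$ is unchanged. Let $P$ be the law of $\omega$ given $\xi$, and let $\mu'$ be the law of $P$. This prior has mean $\bar P$, and $p_1=\xi$ determines every $U_a$.

The law of $\Theta$ given $U$ is $\lambda$. Conditioning further on one finite-valued outcome preserves absolute continuity, so $\lambda_P\ll\lambda$ and $\Theta\notin N_P$ almost surely.

For $t\ge2$, the forecast of $P^\Theta$ is $g_t=\Theta(\omega_t\in\cdot\mid Z,\omega^{t-1})$, the forecast given the entire past. Martingale convergence and Maker's theorem show that its average distance from $\Theta(\omega_t\in\cdot\mid\omega^{t-1})$ tends to zero. Thus $\varepsilon^*(\mu')=1$.

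The entire past determines $\Theta$, so the same argument under $\bar P$ shows that the averages of $\|g_t-\bar p_t\|$ tend to zero. Put $\Delta_t=p_t-\bar p_t$. For $t\ge2$, both $\Delta_t(\omega_t)-\langle\Delta_t,p_t\rangle$ and $\Delta_t(\omega_t)-\langle\Delta_t,g_t\rangle$ are bounded martingale differences, in the filtrations of $(\xi,\omega^t)$ and $(\xi,\Theta,\omega^t)$ respectively. Hence the averages of
$$\langle\Delta_t,\Delta_t\rangle=\langle\Delta_t,p_t-g_t\rangle+\langle\Delta_t,g_t-\bar p_t\rangle$$
tend to zero, and $\bar P$ tracks $P$ almost surely.

Define a test that passes the expert when all of the following hold:

- $q_1=\bar p_1\pm\phi((u_a)_a)e$ for some, necessarily unique, $(u_a)_a$;
- $\omega_1\in A_0$, and $\theta=\Theta(\omega)\neq *$ is not Bernoulli up to phase;
- $\omega\in G_{\theta,\zeta(\theta,u_{\omega_1})}$.

This test is Borel and prequential. By Lemma 2(b), it passes the true expert with probability $b$. For any fixed first forecast, a realization with parameter $\theta$ can be altered to pass only if it lies in $\bigcup_aG_{\theta,\zeta(\theta,u_a)}$. That set is $\theta$-null by Lemma 2(a), so the test is tamper-proof. ∎

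When the belief is ergodic, the conclusions take a simpler form.

**Corollary 1.** *Let $\bar P$ be stationary and ergodic.*

*(i) If $\bar P$ is Bernoulli up to phase, the neighborhood test is optimal among tamper-proof tests for every prior with mean $\bar P$. The true expert fails it with probability $\Pr(\bar P\text{ tracks }P)$.*

*(ii) Suppose that the true expert knows exactly the outcomes before period 1, so that $P=P_{X^-}$. Her highest passing probability under a tamper-proof test is zero if $\bar P$ is Bernoulli up to phase, and one otherwise.*

*Proof.* Here $\Theta=\bar P$, $\Theta\notin N_P$, and $P^\Theta=P$ almost surely. Part (i) follows from Propositions 1 and 2(ii). In (ii), $\bar P$ tracks $P$ almost surely by Maker's theorem, which settles the first case.

In the second case, let $\kappa_Q$ be the law of $X^-$ given $P_{X^-}=Q$. Pass $Q$ on $\omega$ if $\kappa_Q\{z:\omega\in G_{\bar P,z}\}>0$. This set of records is closed under $\approx$, and it is $\bar P$-null by Fubini's theorem. Since $X^-$ and $X^+$ are independent given $P_{X^-}$, Lemma 2(b) shows that the true expert passes almost surely. ∎

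## 5 Example

Each site of $\mathbb Z^d$ is independently and permanently good or bad, with equal probabilities. An explorer follows a simple random walk. The outcome in each period consists of his step and the quality of the site he reaches. The tester knows this model. The true expert also has the explorer's records from before period 1, which give her a map of the sites already visited.

The two forecasts differ exactly when a neighboring site is on the map but has not yet appeared in the tester's data. In such a period their distance is at least $1/(4d)$, and the explorer moves to such a site with probability at least $1/(2d)$. By the conditional Borel–Cantelli lemma, $\sum_t\|p_t-\bar p_t\|^2$ diverges almost surely on the event that the past and future paths share infinitely many sites, and converges almost surely otherwise. That event has probability one for $d\le4$ and zero for $d\ge5$ (see den Hollander and Steif (2006)). Stewart's divergence condition therefore holds in dimensions one through four. With accurate records, a likelihood test is perfect in those dimensions.

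The outcome process has a trivial tail in every dimension, and it is Bernoulli if and only if $d\ge3$ (Meilijson (1974), Kalikow (1982), den Hollander and Steif (1997)). Corollary 1(ii) gives the following conclusion.

**Claim.** *For $d\le2$, some tamper-proof test passes the expert with the map almost surely. For $d\ge3$, every tamper-proof test fails her almost surely.*

In every dimension the tester knows all long-run frequencies in advance, and the expert's average forecasting advantage is zero. In dimensions three and four, her knowledge can be verified only with a reliable record. In dimensions one and two, it can be verified despite tampering.

## 6 Discussion

An accomplice might drop inconvenient observations as well as alter them. To allow for this, redefine $\rho_n(x,y)$ as $1-k/n$, where $k$ is the length of a longest common subsequence of $x$ and $y$. Then $\omega\approx\omega'$ means that their first $n$ entries differ by $o(n)$ deletions and insertions. An ergodic $\theta$ with $v_n(\theta)\to0$ for this metric is called *loosely Bernoulli* (Feldman (1976)).

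**Proposition 3.** *When deletions and insertions are allowed and the tests use the new metric, Propositions 1 and 2 and Corollary 1 hold with "loosely Bernoulli" in place of "Bernoulli up to phase."*

*Proof.* The new metric satisfies (M1). It satisfies (M2), because a word in $B_\delta(x)$ is specified by at most $\delta n$ deletion positions, as many insertion positions, and the inserted symbols. It satisfies (M3), because one edit changes the number of occurrences of a word $w$ by at most $|w|$.

Only Steps 1 and 2 of Lemma 2 used anything further about the metric. Omit Step 1, and treat $\theta$ as its own single phase throughout, so that $R_z=\theta$, $u_n=v_n(\theta)$, and $K_z=H_z$. The condition $v_n(\theta)\to0$ is Borel. It remains to prove (4).

Let $\alpha_j$ be the law of $S^j\omega$ under $\theta^x$. Deleting the first $j$ entries shows that $\bar\rho_n(\theta^x,\alpha_j)\le j/n$. The mean ergodic theorem, applied backward in time to the indicator of $x$, shows that $J^{-1}\sum_{j<J}\alpha_j\to\theta$ in total variation. By convexity,
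$$\bar\rho_n(\theta^x,\theta)\le\frac Jn+\Big\|\frac1J\sum_{j<J}\alpha_j-\theta\Big\|.$$
Let $n$ and then $J$ tend to infinity. ∎

The two kinds of tampering have different consequences. A process that records which half of a circle is occupied by an irrational rotation is loosely Bernoulli, but is not Bernoulli up to phase. Knowledge of the starting point can therefore be verified under alterations, but not under deletions and insertions. Kalikow (1982) proved that the process of Section 5 with $d=1$ is not loosely Bernoulli. Knowledge of that map survives both.

It may seem that the parametric test could use $Q$ itself in place of $Q^\theta$. The following example shows why conditioning matters. Each outcome consists of a toss of a coin with uniformly distributed bias $\pi$ and an independent fair bit. For every $t$, the expert knows the sum modulo two of the $t$-th fair bit and the $t$-th binary digit of $\pi$. Her information is independent of $\pi$. It also gives no asymptotic forecasting advantage: before period $t$ she has learned $t-1$ digits, and $t-1$ tosses say almost nothing about the next. Yet she would predict every fair bit if she knew $\pi$. The tester can recover $\pi$ from a falsified record and then check this claim.

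The model has several limits. Verdicts use the infinite record, as in Stewart's test. The forgery in Lemma 1 looks ahead to the end of the current block, so the upper bounds concern an accomplice who has the data before they are released. The parametric test also uses the announced distribution. Its optimality when $b=0$ bounds what prequential tests can achieve, but I have not determined the best prequential test for general nonergodic beliefs.
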